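\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\MOV}{\mathrm{MoV}}
\newcommand{\hist}{\mathbf{hist}}
\newcommand{\prc}{\Pr[\mathrm{correct}]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\overline{\mathbb{D}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\acc}{\mathrm{acc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Accelerating Voting under Unknown Quantum Query Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ideal quantum queries find the winner of an election with $n$ voters, a fixed number of candidates, and margin of victory at least $M$ using $O(n/M)$ queries, quadratically fewer than classical sampling. We study how much of this speedup remains under query noise that the algorithm does not know. The processor is noiseless, and the noise acts independently and identically on every call.

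First, suppose that a call to voter $i$ stays coherent with an unknown amplitude $z_i$ and otherwise fails detectably. The amplitudes lie in a known compact subset $K$ of the unit disk that avoids $0$ and meets the unit circle in a set of length zero. We prove that the query complexity is $(n/M)^{2/(2-\omega)+o(1)}$, where $\omega$ is the harmonic measure of $K$ seen from the origin. The upper bound holds for every anonymous rule. The lower bounds in this paper hold for plurality, Borda, Copeland, and STV when $M\ge\sqrt n$. In particular, if each voter has an unknown failure probability of at most $p<1$, the exponent is exactly $2\pi/(\pi+4\arctan\sqrt[4]{1-p})$.

Second, suppose that the query is an arbitrary unknown channel at diamond distance at most $p$ from the ideal one. A polynomial query speedup survives for every $p<1/2$, and the winner cannot be determined at all at $p=1/2$. The full quadratic speedup is lost for every $p>0$: the exponent lies between $1+p/13$ and $1+8p$.
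\end{abstract}

\section{Introduction}

A poll predicts an election from a small part of the ballots. If the margin of victory is at least $M$ among $n$ voters, classical polling needs on the order of $(n/M)^2$ samples \citep{BD21}. \citet{LHXY23} observed that quantum counting \citep{BHT98} reduces this to $O(n/M)$ for a fixed number of candidates. Their algorithm makes a long coherent sequence of perfect queries to the ballots, and they left its robustness to quantum errors for future work.

This issue decides whether the speedup can be used. The processor has only $O(\log n)$ qubits and can plausibly be protected by error correction. A query, however, must reach all $n$ voters or memory cells. These links will differ from one another, and their quality may be correlated with the votes. Calibrating them one by one would take $\Omega(n)$ time, which is the cost of counting every ballot. A sublinear algorithm must therefore work without knowing its noise.
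\begin{center}
\textbf{How much can voting be accelerated when the query noise is unknown?}
\end{center}

We show that the exponent of $n/M$ lies between the quantum value $1$ and the classical value $2$, and we compute it. Throughout, the number of candidates is fixed, the processor is noiseless, and the same noise acts independently on every call. We make three contributions, summarized in Table~\ref{tab}.

First, we give an algorithm for unreliable links (Theorem~\ref{thm:link}). A call to voter $i$ stays coherent with an unknown amplitude $z_i\in K$ and otherwise fails detectably. Here $K$ is a known compact subset of the unit disk that avoids $0$. Let $\omega(K)$ be the probability that a planar Brownian motion from $0$ meets $K$ by the time it reaches the unit circle. For every anonymous rule, the algorithm achieves any exponent larger than
\begin{equation}\label{eq:gamma}
\gamma(K)=\frac{2}{2-\omega(K)},
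\end{equation}
and it uses $O(\log n)$ qubits.

Second, we prove that no algorithm achieves a smaller exponent (Theorem~\ref{thm:lower}). This holds for plurality, Borda, Copeland, and STV, provided that $M\ge\sqrt n$ and that $K$ meets the unit circle in a set of length zero. Thus unknown, voter-dependent failure rates rule out the quadratic speedup even when they are small and every failure is reported. A classical pollster overcomes the same failures at constant cost by calling again.

Third, we treat an arbitrary unknown query channel at diamond distance at most $p$ from the ideal one (Theorem~\ref{thm:channel} and Corollary~\ref{cor:channel}). The errors may be coherent, unreported, and dependent on the votes. For every $p<1/2$, quantum queries retain a polynomial advantage over noiseless classical sampling. The threshold $1/2$ is sharp, and the exponent is $1+\Theta(p)$. The upper bound here concerns queries and not gates.

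\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Access to the ballots & Exponent of $n/M$ & Source\\
\midrule
Classical samples & $2$ & \citet{BD21}\\
Ideal quantum queries & $1$ & \citet{LHXY23,NW99}\\
Unknown amplitudes in $K$ & $2/(2-\omega(K))$ & Thms.~\ref{thm:link}, \ref{thm:lower}\\
Unknown failure rates $\le p$ & $2\pi/(\pi+4\arctan\sqrt[4]{1-p})$ & Cor.~\ref{cor:slit}\\
Unknown channel, $0<p<\frac12$ & in $[1+p/13,\ \min\{2,1+8p\})$ & Thm.~\ref{thm:channel}, Cor.~\ref{cor:channel}\\
\bottomrule
\end{tabular}
\caption{Query exponents for plurality, Borda, Copeland, and STV with a fixed number of candidates and $M\ge\sqrt n$. The set $K$ satisfies the conditions above.}\label{tab}
\end{table}

\noindent\textbf{Related works and discussions.}
Most work on noisy oracles concerns search. Grover's speedup disappears if queries are skipped at a constant rate \citep{RS08}, or dephased or depolarized at a constant rate \citep{Ros23}. \citet{HLS24} study collision finding under dephasing. \citet{ARS26} derive lower bounds from fractional block sensitivity, a quantity that is at most $n/M$ for our problem. Our Lemma~\ref{lem:hybrid} is a hybrid argument \citep{BBBV97} in the style of Regev and Schiff and of Rosmanis. \citet{TW25} use unknown diagonal phases to show that amplitude estimation needs inverse queries. Their result is the closest precedent for our lower bound, and it corresponds in spirit to the extreme case $\omega(K)=1$.

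On the positive side, \citet{LMP24} make any $q$-query algorithm robust to skipped queries with $\tilde O(q^3)$ queries, which is too many to preserve a quadratic speedup. \citet{SC26} distill oracles whose noise affects a fraction of the query qubits, and keep part of Grover's speedup below a threshold. Our noise may affect the whole query register at once, in which case search has no speedup \citep{Ros23}.

We borrow several tools. Collecting a phase from many short circuits appears in parallel amplitude estimation \citep{OWY25}. We also use linear combinations of unitaries \citep{CW12}, signed mixtures of noisy circuits \citep{TBG17}, extrapolation from repeated noisy gates \citep{GHLMZ20}, and density matrix exponentiation \citep{LMR14}. A similar duality between estimation and bounded analytic functions governs classical population recovery \citep{MS13,PSW17}.

\section{Preliminaries}

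\textbf{VOTING.}
There are $n$ voters and a fixed number $m\ge2$ of candidates $c_1,\dots,c_m$. The ranking of voter $i$ is encoded as $v_i\in\{0,1\}^\ell$, where $\ell=\lceil\log_2 m!\rceil$. The histogram $\hist$ counts the voters with each ranking. A single-winner rule $r$ is \emph{anonymous} if it depends only on $\hist$. The \emph{margin of victory} $\MOV$ is the least number of votes that must be changed to change the winner. The algorithm is given $M$ with $1\le M\le\MOV$.

For a \emph{mask} $b\in\{0,1\}^\ell$, let $\mu_b=\frac1n\sum_i(-1)^{b\cdot v_i}$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\hist_v/n=2^{-\ell}\sum_b(-1)^{b\cdot v}\mu_b .
\end{equation}

\noindent\textbf{QUANTUM COMPUTATION.}
The query register holds an address in $[n]\cup\{\bot\}$ and a mask. The ideal query is
\[
O\ket{i,b}=(-1)^{b\cdot v_i}\ket{i,b},\qquad O\ket{\bot,b}=\ket{\bot,b}.
\]
The idle address $\bot$ means that nobody is called. Hadamard gates on the mask turn $O$ into the usual query that returns $v_i$. We write $A_i$ for the projector onto address $i$. All operations other than queries are noiseless, and arbitrary one- and two-qubit gates are allowed.

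\smallskip\noindent\textbf{The link model.}
Let $\D$ be the closed unit disk, and let $K\subseteq\D\setminus\{0\}$ be a known nonempty compact set. Each voter has a fixed unknown amplitude $z_i\in K$. A call applies the instrument with Kraus operators
\begin{equation}\label{eq:kraus}
\text{success: }\Big(A_\bot+\sum_i z_iA_i\Big)O,
\qquad
\text{failure at } i\text{: }\sqrt{1-|z_i|^2}\,A_iO,
\end{equation}
and reports the outcome. So $1-|z_i|^2$ is the failure probability of link $i$, and $\arg z_i$ is its phase error. Our algorithm never uses the register returned by a failed call, so it also works if a failure destroys that register.

\smallskip\noindent\textbf{The channel model.}
Let $\mathcal O$ be conjugation by $O$. Every call applies the same unknown channel $\widetilde{\mathcal O}$ to the query register, where $\frac12\|\widetilde{\mathcal O}-\mathcal O\|_\diamond\le p$ for a known $p$. The channel may depend on the profile, and nothing is reported.

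In both models, an algorithm must be correct for every allowed choice of the noise. Constants may depend on $m$, $K$, $p$, and the chosen exponents. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in $T$ or in $n/M$.

\smallskip\noindent\textbf{HARMONIC MEASURE.}
For $0<R\le1$, let $C_R=\{|z|=R\}$ and $K_R=K\cap\{|z|\le R\}$. Let $\omega_R(K)$ be the probability that planar Brownian motion from $0$ visits $K$ at or before its first visit to $C_R$. Put $\omega(K)=\omega_1(K)$. For a polynomial $g$, the function $\log|g|$ is subharmonic, and optional stopping gives the \emph{two-constants inequality} (see \citealp{Ran95})
\begin{equation}\label{eq:two}
|g(0)|\le\|g\|_{K_R}^{\,\omega_R(K)}\;\|g\|_{C_R}^{\,1-\omega_R(K)},
\end{equation}
where the norms are suprema. This inequality is essentially sharp. Appendix~\ref{app:poly} derives the following form of sharpness from standard potential theory.

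\begin{lemma}\label{lem:poly}
Let $K\subseteq\D\setminus\{0\}$ be nonempty and compact, and let $\alpha>\omega(K)$. There are a polynomial $g$ and $\rho\in(0,1)$ such that $|g|<1$ on $\D$, $|g|<\rho$ on $K$, and $g(0)>\rho^\alpha$.
\end{lemma}

\section{Noise-Tolerant Quantum Voting Algorithm}

Algorithm~\ref{alg} estimates each $\mu_b$ by accumulating a phase on one protected qubit. That qubit never takes part in a query. It interacts only with states prepared independently of it, which we call probes, and with classical readings of ballots.

\smallskip\noindent\textbf{Construct tests and probes.}
A \emph{test} is a list $(b_w,\sigma_w)_{w\in W}$ of masks and signs. For $j=(i,w)\in J=[n]\times W$, put
\[
x_j=\sigma_w(-1)^{b_w\cdot v_i},\qquad \mu=\frac1{|J|}\sum_jx_j .
\]
We call $\mu$ the mean of the test. Let $\ket u$ be the uniform superposition over $J$. For $0<\theta\le\pi/4$, the \emph{probe} of angle $\theta$ is
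\[
\ket{\psi_\theta}=\frac1{\sqrt{|J|}}\sum_j\ket j\big(\cos\theta\,\ket0+x_j\sin\theta\,\ket1\big).
\]
Its last qubit is the \emph{tag}. A probe with a small angle carries a weak signal, but it can be prepared much more accurately.

Tests let us subtract a current estimate. Suppose that $1/\Delta$ is an integer and that $\hat\mu_b\in[-1,1]$ is a multiple of $\Delta$. Take $2/\Delta$ entries $(b,+1)$, then $(1-\hat\mu_b)/\Delta$ entries $(0,+1)$, and $(1+\hat\mu_b)/\Delta$ entries $(0,-1)$. This test has mean $(\mu_b-\hat\mu_b)/2$.

\smallskip\noindent\textbf{Accumulate the phase.}
The accumulator is a qubit with basis $\ket\uparrow,\ket\downarrow$. We write $a=+1$ and $a=-1$ for these two branches. A \emph{round} consumes one probe as follows.
\begin{enumerate}
\item Multiply the component with tag $1$ by $\mathrm{i}a$. Measure the tag in the basis $\ket\pm$.
\item If the outcome is $+$, apply $2\ket u\bra u-I$ to the index register.
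\item Measure the index $j=(i,w)$, read ballot $i$, and apply the phase $e^{\mathrm{i}a\theta x_j}$ to the accumulator.
\end{enumerate}
A \emph{run} of length $t$ starts from $(\ket\uparrow+\ket\downarrow)/\sqrt2$ and performs $t$ rounds. It returns the $\pm1$ outcome of measuring $\mathrm{i}\ket\uparrow\bra\downarrow-\mathrm{i}\ket\downarrow\bra\uparrow$.

\begin{algorithm}[ht]
\caption{Noise-Tolerant Quantum Voting}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} a rule $r$, a margin $M$, a probe angle $\theta$, and a number of runs $L$
\State $\eta\gets M/(2\,m!\,n)$
\For{each mask $b$}
\State $\Delta\gets2^{-7}$; read $O(1)$ random ballots to estimate $\mu_b$ by a multiple $\hat\mu_b\in[-1,1]$ of $\Delta$
\While{$2\Delta>\eta$}
\State Build the test with mean $(\mu_b-\hat\mu_b)/2$ and set $t\gets\lfloor1/(\Delta\sin2\theta)\rfloor$
\State Let $y$ be the average of $L$ independent runs of length $t$, clipped to $[-\sin1,\sin1]$
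\State $\hat\mu_b\gets\hat\mu_b+2\arcsin(y)/(t\sin2\theta)$
\State $\Delta\gets\Delta/2$; round $\hat\mu_b$ to the nearest multiple of $\Delta$ in $[-1,1]$
\EndWhile
\EndFor
\State Estimate $\hist$ by substituting the $\hat\mu_b$ in \eqref{eq:fourier}
\State \textbf{Output} the winner of any histogram of $n$ votes within $\eta n$ of this estimate in every coordinate (or $c_1$ if there is none)
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis of Noise-Tolerant Voting}

We state the two guarantees first. Lemma~\ref{lem:reduce} reduces both to the preparation of probes, and Propositions~\ref{prop:link} and~\ref{prop:channel} prepare the probes in the two models.

\begin{theorem}[Link model]\label{thm:link}
Fix $m$, a nonempty compact $K\subseteq\D\setminus\{0\}$, and $\gamma>\gamma(K)$. For every anonymous rule and every $\varepsilon\in(0,1/3]$, there is an algorithm in the link model with the following properties.
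\begin{enumerate}
\item $\prc\ge1-\varepsilon$ whenever $\MOV\ge M$.
\item It makes $O((n/M)^\gamma\log(1/\varepsilon))$ queries. It uses $\mathrm{polylog}(n)$ gates per query, and it evaluates the rule on $O(\log(1/\varepsilon))$ histograms.
\item It uses $O(\log n)$ qubits.
\end{enumerate}
\end{theorem}

\begin{theorem}[Channel model]\label{thm:channel}
Fix $m$ and $0<p<1/2$, and let
\[
K^{(p)}=\{z\in\D:\ |z-1|\le2p\ \text{ or }\ |z+1|\le2p\}.
\]
Then $\gamma(K^{(p)})<\min\{2,1+8p\}$. For every $\gamma>\gamma(K^{(p)})$, every anonymous rule, and every $\varepsilon\in(0,1/3]$, there is an algorithm in the channel model that makes $O((n/M)^\gamma\log(1/\varepsilon))$ queries and has $\prc\ge1-\varepsilon$ whenever $\MOV\ge M$.
\end{theorem}

We say that a model has an \emph{$\alpha$-supply} if, for every $T\ge2$, there is a known angle $\theta\in(0,\pi/4]$ with $\theta=\tilde\Omega(T^{-\alpha/2})$ such that:
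\begin{itemize}
\item for every test, $\tilde O(T)$ queries prepare $\ket{\psi_\theta}^{\otimes T}$ within trace distance $1/100$;
\item $O(\log T)$ queries read any given ballot with error probability at most $1/(100T)$.
\end{itemize}
The second condition holds in both of our models. In the link model, a call succeeds with probability at least $\min_{z\in K}|z|^2>0$ and then returns the true ballot. In the channel model, a call returns the true ballot with probability at least $1-p>1/2$, so we take the most frequent answer.

\begin{lemma}\label{lem:reduce}
Given an $\alpha$-supply with $0<\alpha<2$, Algorithm~\ref{alg} achieves $\prc\ge2/3$ with $\tilde O((n/M)^{2/(2-\alpha)})$ queries.
\end{lemma}

\begin{proof}
\textbf{One round.} Assume first that the probes and readings are exact. After tag outcome $\pm$, the amplitude of $j$ in branch $a$ is $e^{\pm \mathrm{i}a\theta x_j}/\sqrt{2|J|}$. For outcome $-$, step 3 cancels the phase and leaves the accumulator unchanged. For outcome $+$, the reflection replaces $e^{\mathrm{i}a\theta x_j}$ by
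\[
2(\cos\theta+\mathrm{i}a\mu\sin\theta)-e^{\mathrm{i}a\theta x_j}=e^{-\mathrm{i}a\theta x_j}+2\mathrm{i}a\mu\sin\theta .
\]
Step 3 turns this into $k_a(j)=1+2\mathrm{i}a\mu\sin\theta\,e^{\mathrm{i}a\theta x_j}$. Since $k_{-1}=\overline{k_{+1}}$, a round multiplies the off-diagonal entry of the accumulator's density matrix by
\[
\lambda=\tfrac12+\tfrac12\E_j\,k_{+1}(j)^2
=1+\mathrm{i}\mu\sin2\theta-2\mu^2\sin^2\theta\,\big(1+\E_j\,e^{2\mathrm{i}\theta x_j}\big).
\]
Put $\varphi=\mu\sin2\theta$. As $2\sin^2\theta\le\sin^22\theta$, we have $|\lambda-e^{\mathrm{i}\varphi}|\le3\varphi^2$. Also $|\lambda|\le1$, because a round is a channel. A run of length $t$ therefore has mean $\Im\lambda^t$, which is within $3t\varphi^2$ of $\sin t\varphi$. For $t\le T$, using the actual probes and readings changes this mean by at most $0.04$.

\textbf{One stage.} Choose $T=\tilde O((n/M)^{2/(2-\alpha)})$ so that $T\sin2\theta\ge2/\eta$. Then $t\le T$ throughout. We maintain the invariant $|\hat\mu_b-\mu_b|\le2\Delta$. With a large enough constant number of initial readings, it holds at the start for all masks with probability at least $0.9$.

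Under the invariant, the test has $|\mu|\le\Delta$. Hence $|t\varphi|\le1$ and $3t\varphi^2\le3\Delta<0.024$. Take $L=O(\log(2n/M))$ so that, with probability at least $0.9$, every average is within $0.01$ of its expectation. Then $|y-\sin t\varphi|<0.075$. The function $\arcsin$ is $2$-Lipschitz on $[-\sin1,\sin1]$, and $t\sin2\theta\ge0.99/\Delta$. So the updated estimate is within $\Delta/2$ of $\mu_b$. The invariant survives the halving of $\Delta$ and the rounding.

\textbf{The winner.} At the end, every $\hat\mu_b$ is within $\eta$ of $\mu_b$. By \eqref{eq:fourier}, the true histogram is a valid choice in the last line. Any valid choice is within $\ell_1$ distance $2\,m!\,\eta n=M$ of it. The two differ by at most $M/2<\MOV$ vote changes, so they have the same winner. There are $O(\log^2(2n/M))$ runs, and each uses $\tilde O(T)$ queries.
\end{proof}

\begin{proposition}\label{prop:link}
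The link model has an $\alpha$-supply for every $\alpha>\omega(K)$. The probes can be prepared one at a time.
\end{proposition}

\begin{proof}
Take $g$ and $\rho$ from Lemma~\ref{lem:poly}. Let $N$ be least with $\rho^N\le1/(200\sqrt T)$, and let $D=O(\log T)$ be a positive integer with $D\ge\deg g^N$. Define
\[
h(z)=\frac{g(0)^N-g(z)^N}{D}=\sum_{k=1}^Dh_kz^k,\qquad c=\frac{g(0)^N}{D}.
\]
Every coefficient of $g^N$ has modulus at most $1$, so $\sum_k|h_k|\le1$. We also have $|h-c|\le\rho^N$ on $K$, $c\le1$, and $c=\tilde\Omega(T^{-\alpha/2})$.

Use a counter with values $0,\dots,D+1$. Choose unit vectors $\ket f,\ket{f'}$ with $\overline{f'_k}f_k=h_k$ and $|f_k|=|f'_k|$ for $1\le k\le D$. The remaining weight of $f$ goes on $0$, and that of $f'$ goes on $D+1$. Prepare
\[
\ket u\big(\ket0\ket{f'}+\ket1\ket f\big)/\sqrt2
\]
and make $D$ calls. On the branch with index $(i,w)$, tag $1$, and counter $k$, the first $k$ calls go to voter $i$. The first of these uses mask $b_w$ and the others use mask $0$. All other calls are idle. The query register is uncomputed after each call. Finally, multiply the tag-$1$ component by $\sigma_w$ and project the counter onto $\ket{f'}$. Restart if a call or the projection fails.

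The unnormalized state after a successful attempt is
\[
\frac1{\sqrt{2|J|}}\sum_{j=(i,w)}\ket j\big(\ket0+h(z_i)\,x_j\ket1\big).
\]
So an attempt succeeds with probability at least $1/2$. Set $\theta=\arctan c$. The normalized state has squared overlap at least $1-\rho^{2N}$ with $\ket{\psi_\theta}$, and $T$ copies are within trace distance $\sqrt T\rho^N\le1/200$ of $\ket{\psi_\theta}^{\otimes T}$. Allowing $O(\log T)$ attempts per copy adds at most $1/200$ to the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
Choose $\alpha\in(\omega(K),2)$ with $2/(2-\alpha)<\gamma$, and combine Lemma~\ref{lem:reduce} with Proposition~\ref{prop:link}. Repeat $O(\log(1/\varepsilon))$ times and return the most frequent winner. The processor holds one probe, one counter, one query register, the accumulator, and $O(\log n)$ work qubits. Since $|J|=O(n^2)$ and $D=O(\log n)$, the bounds on space and gates follow.
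\end{proof}

In the channel model, failed attempts cannot be recognized and thrown away. We instead cancel the noise on average and then convert that average into pure states. A \emph{signed source} outputs a classical sign $s\in\{-1,0,1\}$ together with a register. If $\varrho_s$ is the subnormalized state of the register given sign $s$, the \emph{mean} of the source is $H=\varrho_1-\varrho_{-1}$.

Applying the standard exponentiation procedure \citep{LMR14,KLLOY17} separately to $T$ registers, each with error $1/T$, would cost about $T^2$ samples and erase the speedup. The next lemma, proved in Appendix~\ref{app:batch}, needs only about $T$.

\begin{lemma}\label{lem:batch}
Let $\ket\phi$ be a known state and let $S\ge252T$. From $O(S\log S)$ samples of a signed source with unknown mean $H$, one can prepare $T$ registers with the following property. For every unit vector $\psi$, their trace distance from $\ket\psi^{\otimes T}$ is at most $\sqrt T\,\big(8/\sqrt S+\|e^{\mathrm{i}H}\phi-\psi\|\big)$.
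\end{lemma}

\begin{proposition}\label{prop:channel}
For $0<p<1/2$, the channel model has an $\alpha$-supply for every $\alpha>\omega(K^{(p)})$.
\end{proposition}

\begin{proof}
\textbf{Making the noise commute.} Let $\mathcal X$ be conjugation by $\ket{j,e}\mapsto x_j^e\ket{j,e}$, where $e$ is the tag. Define a channel $\mathcal C$ as follows. Compute $(i,e\,b_w)$ into a fresh query register, make one call, apply the same computation again, and discard the query register. Then multiply by $\sigma_w^e$.

With an ideal call this is $\mathcal X$, so $\|\mathcal C-\mathcal X\|_\diamond\le2p$. The register $(j,e)$ is used only as a control, so $\mathcal C$ multiplies each matrix entry by a constant. In particular, it commutes with $\mathcal X$. Put $\mathcal G=\mathcal X\mathcal C$. Since $\mathcal X^2=\mathrm{id}$,
\[
\|\mathcal G\|_\diamond=1,\qquad\|\mathcal G-\mathrm{id}\|_\diamond\le2p,\qquad h(\mathcal C)=\mathcal X\,h(\mathcal G)\ \text{ for every odd polynomial }h .
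\]

\textbf{An odd polynomial.} Apply Lemma~\ref{lem:poly} to $K^{(p)}$, which is symmetric under negation and conjugation. Replace $g(z)$ by $g(z)g(-z)\overline{g(\bar z)}\,\overline{g(-\bar z)}$ and $\rho$ by $\rho^4$. The three inequalities still hold, and $g$ is now even, has real coefficients, and is nonnegative on $\mathbb R$. By continuity, there is $\kappa\in(0,1)$ such that $g\ge\rho^\alpha$ on $[0,\kappa]$ and $|g|\le\rho$ on the convex set
\[
\Gamma=\{z:\ |z|\le1+\kappa,\ |z-1|\le2p+\kappa\}.
\]
Let $h(z)=D^{-1}\int_0^zg(w)^N\,dw$, where $D=1+N\deg g$, and let $c=h(1)$. Then $h$ is odd and real, $\sum_k|h_k|\le1$, and $\kappa\rho^{\alpha N}/D\le c\le1$. Integrating from $1$ shows that $|h-c|\le2\rho^N$ on $\Gamma$.

The spectrum of $\mathcal G$ lies in the interior of $\Gamma$. Each $z\in\partial\Gamma$ satisfies $|z|=1+\kappa$ or $|z-1|=2p+\kappa$. In either case a Neumann series gives $\|(z-\mathcal G)^{-1}\|_\diamond\le1/\kappa$. Cauchy's formula now yields
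\begin{equation}\label{eq:cauchy}
\|h(\mathcal C)-c\,\mathcal X\|_\diamond=\|h(\mathcal G)-c\,\mathrm{id}\|_\diamond\le4\rho^N/\kappa .
\end{equation}
Let $N$ be least such that the right side is at most $1/(200\sqrt T)$. Then $D=O(\log T)$ and $c=\tilde\Omega(T^{-\alpha/2})$.

\textbf{The source.} With probability $|h_k|$, apply $\mathcal C$ to $\ket u\ket+$ exactly $k$ times and output the sign of $h_k$. With the remaining probability, output sign $0$. By \eqref{eq:cauchy}, the mean $H$ is within $1/(200\sqrt T)$ of $H_0=c\,\ket{\psi_{\pi/4}}\bra{\psi_{\pi/4}}$ in operator norm. For $\ket\phi=\ket u\ket0$,
\[
e^{\mathrm{i}H_0}\ket\phi=\frac{e^{\mathrm{i}c/2}}{\sqrt{|J|}}\sum_j\ket j\Big(\cos\frac c2\,\ket0+\mathrm{i}\,x_j\sin\frac c2\,\ket1\Big).
\]
This is $\ket{\psi_{c/2}}$ up to a known phase gate on the tag. Since $\|e^{\mathrm{i}H}-e^{\mathrm{i}H_0}\|\le\|H-H_0\|$, Lemma~\ref{lem:batch} with $S=1600^2\,T$ gives $T$ probes within trace distance $1/100$.
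\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:channel}]
The query bound follows from Lemma~\ref{lem:reduce} and Proposition~\ref{prop:channel}, with repetition as before. It remains to bound $\omega=\omega(K^{(p)})$.

We have $\omega>0$ because $K^{(p)}$ has interior points. We have $\omega<1$ because, with positive probability, Brownian motion reaches the unit circle inside the strip $|\Re z|<1-2p$. The function $\Re\frac{4p}{1+2p-z}$ is positive and harmonic on $\D$. It is at least $1$ where $|z-1|\le2p$, and at most $4p$ at the origin. By optional stopping and symmetry, $\omega\le8p$. Finally, $2/(2-\omega)<1+\omega$ for $0<\omega<1$.
\end{proof}

\section{Compare Noisy and Noiseless Quantum Voting}

\textbf{Why is unknown noise expensive?}
Until a call to voter $i$ fails, the algorithm's state depends on that voter only through a polynomial in $z_i$. The constant term of this polynomial does not depend on the vote. We correlate votes with link amplitudes by a measure that annihilates every positive power of $z$ but has nonzero total mass. Such a correlation shifts the margin, and yet the algorithm detects it only at the classical rate. The two-constants inequality determines how large the shift can be.

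\begin{theorem}\label{thm:lower}
Fix $m\ge2$, and let the rule be plurality, Borda, Copeland, or STV. Let $K\subseteq\D\setminus\{0\}$ be a nonempty compact set that meets the unit circle in a set of length zero, and let $\gamma<\gamma(K)$. There is $c_0>0$ such that the following holds for $\sqrt n\le M\le c_0n$. Every algorithm in the link model that has $\prc\ge2/3$ whenever $\MOV\ge M$ makes $\Omega((n/M)^\gamma)$ queries in the worst case.
\end{theorem}

\begin{proof}
We use two rankings: $c_1\succ c_2\succ c_3\succ\cdots\succ c_m$, written $x_i=1$, and $c_2\succ c_1\succ c_3\succ\cdots\succ c_m$, written $x_i=-1$. Suppose that $\sum_ix_i\ge2mM$. Then $c_1$ keeps a strict majority of first places after fewer than $M$ changes. Its Borda lead is at least $2mM$, and each change reduces that lead by less than $2m$. So $c_1$ wins with $\MOV\ge M$ under all four rules. The same holds for $c_2$ if $\sum_ix_i\le-2mM$.

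If $\omega(K)=0$, give all voters the same known amplitude. One ideal query then simulates a call. Distinguishing the two cases above needs $\Omega(n/M)$ ideal queries \citep{NW99}, which proves the claim.

Now assume $\omega(K)>0$. As $R\uparrow1$, $\omega_R(K)$ increases to the probability of visiting $K$ strictly before the unit circle. This equals $\omega(K)$ by the assumption of length zero. Fix $R<1$ such that $\beta=\omega_R(K)$ satisfies $\beta>0$ and $2/(2-\beta)\ge\gamma$.

A \emph{cell} is a pair $\zeta_i=(z_i,x_i)$ with $|z_i|\le R$. Equation \eqref{eq:kraus} makes sense for all cells, including those with $z_i\notin K$. Consider an algorithm with $Q$ calls, and purify it. The outcome of each call is stored in a record that the algorithm cannot alter. Let $\Psi_k(\zeta)$ be the unit vector just before call $k$, and let $\Psi(\zeta)$ be the final vector.

For $B\subseteq[n]$, let $A_B=\sum_{i\in B}A_i$. Let $\Pi_B$ project onto the records with no failure at a voter in $B$. Put $W_B(\zeta)=\sum_k\|A_B\Psi_k(\zeta)\|^2$. We write $\Pi_i$ and $W_i$ when $B=\{i\}$. Note that $W_B=\sum_{i\in B}W_i$ and $\sum_iW_i\le Q$.

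\smallskip\noindent\textbf{Step 1.} Changing a few cells has little effect.

\begin{lemma}\label{lem:hybrid}
Let $C=14/(1-R)^2$. If $\zeta'$ agrees with $\zeta$ outside $B$, then $\|\Psi(\zeta')-\Pi_B\Psi(\zeta)\|^2\le C\,W_B(\zeta)$.
\end{lemma}

\begin{proof}
Let $e_k=\Pi_B(\Psi_k(\zeta')-\Psi_k(\zeta))$ and $W=W_B(\zeta)$. On addresses outside $B$, a call acts as the same isometry in both runs. On addresses in $B$, only the success branch survives $\Pi_B$, and its operator has norm at most $R$. Calls preserve the address, so these two parts stay orthogonal. After call $k$, the part of the difference with address in $B$ has squared norm at most
\[
\big(R\|A_Be_k\|+2\|A_B\Psi_k(\zeta)\|\big)^2\le R\|A_Be_k\|^2+\frac4{1-R}\|A_B\Psi_k(\zeta)\|^2,
\]
by convexity. Summing over $k$, and writing $e$ for the final difference, we get
\[
\|e\|^2+(1-R)\sum_k\|A_Be_k\|^2\le\frac{4W}{1-R}.
\]
The probability of some failure in $B$ under $\zeta'$ is
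\[
\|(I-\Pi_B)\Psi(\zeta')\|^2\le\sum_k\|A_B\Pi_B\Psi_k(\zeta')\|^2\le2W+\frac{8W}{(1-R)^2}.
\]
Adding $\|e\|^2$ proves the lemma.
\end{proof}

\noindent\textbf{Step 2.} We construct the hard distributions. Let $0<\delta\le1/4$. By \eqref{eq:two}, every polynomial $g$ satisfies
\[
\delta^{2-\beta}|g(0)|\le\big(\delta\|g\|_{K_R}\big)^\beta\big(\delta^2\|g\|_{C_R}\big)^{1-\beta}\le\max\big\{\delta\|g\|_{K_R},\ \delta^2\|g\|_{C_R}\big\}.
\]
The Hahn--Banach and Riesz representation theorems give complex measures $\tau_1$ on $K_R$ and $\tau_2$ on $C_R$, of total variation at most $\delta$ and $\delta^2$ respectively, such that
\begin{equation}\label{eq:rep}
\int g\,d\tau_1+\int g\,d\tau_2=\delta^{2-\beta}g(0)\qquad\text{for every polynomial }g.
\end{equation}
Let $\pi_1,\pi_2$ be $|\tau_1|,|\tau_2|$ normalized to probability measures; if one of them is zero, use any probability measure on its set. On the disjoint union of $K_R$ and $C_R$, put $\nu=(1-2\delta^2)\pi_1+2\delta^2\pi_2$. We call the points of the first part \emph{legal}. Let $f$ be the density of $\tau_1+\tau_2$ with respect to $\nu$. Then $|f|\le2\delta$ on the legal part and $|f|\le1/2$ everywhere, so $\int|f|^2d\nu\le5\delta^2$.

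For $t\in[-1,1]$, draw the cells independently as follows. Draw $z_i$ from $\nu$. Then take $x_i=x$ with probability $(1+tx\Re f(z_i))/2$, for $x=\pm1$. Define
\[
\xi_i=\frac{x_if(z_i)}{1+tx_i\Re f(z_i)} .
\]
The derivative in $t$ of the log-likelihood of cell $i$ is $\Re\xi_i$. Summing over $x_i$ and using \eqref{eq:rep}, we obtain
\begin{equation}\label{eq:moments}
\E|\xi_i|^2\le10\delta^2,\qquad \E[\xi_iz_i^k]=0\ \ (k\ge0),\qquad \E[\xi_ix_iz_i^k]=0\ \ (k\ge1).
\end{equation}

\noindent\textbf{Step 3.} The output depends only weakly on $t$. Let $\Lambda$ project onto the output $c_1$; it commutes with every $\Pi_i$. Put $\acc(t)=\E\langle\Psi,\Lambda\Psi\rangle$. Inner products are conjugate-linear in the first argument.

Let $\chi_i$ be $\Pi_i\Psi$ evaluated with cell $i$ replaced by $(0,1)$. It does not depend on cell $i$, and $\Pi_i\chi_i=\chi_i$. A successful call to voter $i$ contributes a factor $\pm z_i$ or $\pm z_ix_i$. As a function of cell $i$, the vector $\Pi_i\Psi$ is therefore a linear combination of the monomials in \eqref{eq:moments}. The same holds for $\Pi_i\chi_j$ when $j\ne i$. Writing $\E_i$ for the expectation over cell $i$ alone,
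\begin{equation}\label{eq:orth}
\E_i[\xi_i\,\Pi_i\Psi]=0,\qquad\E_i[\xi_i\,\Pi_i\chi_j]=0\quad(j\ne i).
\end{equation}
In particular, $\E[\xi_i\langle\chi_i,\Lambda\Psi\rangle]=0$. With $d_i=\overline{\xi_i}\,(\Psi-\chi_i)$, this gives
\[
\acc'(t)=\Re\sum_i\E\big[\xi_i\langle\Psi,\Lambda\Psi\rangle\big]=\Re\,\E\Big\langle\sum_id_i,\ \Lambda\Psi\Big\rangle .
\]
The vectors $d_i$ are orthogonal on average. Indeed, $\|\Psi\|=1$, so for $i\ne j$,
\[
\E\langle d_i,d_j\rangle=\E\big[\xi_i\overline{\xi_j}\big]-\E\big[\xi_i\overline{\xi_j}\,\langle\Psi,\chi_j\rangle\big]-\E\big[\xi_i\overline{\xi_j}\,\langle\chi_i,\Psi-\chi_j\rangle\big].
\]
The first term vanishes by independence and \eqref{eq:moments}. The second vanishes by \eqref{eq:orth} for cell $j$, and the third by \eqref{eq:orth} for cell $i$.

Let $U_i$ be the supremum of $\|\Psi-\chi_i\|^2$ over all values of cell $i$, with the other cells fixed. By Lemma~\ref{lem:hybrid}, both $\chi_i$ and each of these vectors $\Psi$ are within $\sqrt{CW_i(\zeta)}$ of $\Pi_i\Psi(\zeta)$. Hence $U_i\le4CW_i(\zeta)$ and $\sum_iU_i\le4CQ$. Since $U_i$ is independent of $\xi_i$, Cauchy--Schwarz gives
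\begin{equation}\label{eq:deriv}
|\acc'(t)|^2\le\sum_i\E\|d_i\|^2\le\sum_i\E|\xi_i|^2\;\E U_i\le40\,C\,\delta^2Q .
\end{equation}

\noindent\textbf{Step 4.} We return to legal cells. Let $\acc^\circ(t)$ be the probability of output $c_1$ when every cell is conditioned to be legal. We can couple the two distributions by first drawing legal cells $\zeta^\circ$, then putting each voter in a set $B$ independently with probability $2\delta^2$, and redrawing the cells in $B$ from the other part. Then $\E\,W_B(\zeta^\circ)\le2\delta^2Q$. Applying Lemma~\ref{lem:hybrid} to both $\zeta$ and $\zeta^\circ$ gives $\|\Psi(\zeta)-\Psi(\zeta^\circ)\|^2\le4CW_B(\zeta^\circ)$. So $|\acc(t)-\acc^\circ(t)|=O(\delta\sqrt Q)$, and with \eqref{eq:deriv},
\begin{equation}\label{eq:gap}
\acc^\circ(1)-\acc^\circ(-1)=O(\delta\sqrt Q).
\end{equation}

Choose $\delta$ by $\delta^{2-\beta}=8mM/n$. If $c_0$ is small enough, then $\delta\le1/4$ and $\delta^\beta\le1/2$. By \eqref{eq:rep} with $g=1$, the mean of a legal vote at $t=1$ is
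\[
\frac{\Re\tau_1(K_R)}{1-2\delta^2}\ge\delta^{2-\beta}-\delta^2\ge\frac{4mM}{n}.
\]
By Hoeffding's inequality and $M\ge\sqrt n$, we have $\sum_ix_i\ge2mM$ except with probability $e^{-2m^2}\le e^{-8}$. The symmetric statement holds at $t=-1$. All legal amplitudes lie in $K$, so correctness forces $\acc^\circ(1)-\acc^\circ(-1)\ge0.3$. Now \eqref{eq:gap} gives $Q=\Omega(\delta^{-2})=\Omega((n/M)^{2/(2-\beta)})$.
\end{proof}

Theorems~\ref{thm:link} and~\ref{thm:lower} together identify the exponent \eqref{eq:gamma}. It equals $1$ when $K$ is finite and $2$ when $K$ surrounds the origin. The most natural case lies between these extremes: there are no phase errors, and each voter simply has an unknown chance of failing.

\begin{corollary}\label{cor:slit}
Fix $m\ge2$ and $0<p<1$, and let $K=[\sqrt{1-p},\,1]$. For plurality, Borda, Copeland, and STV, as $n/M\to\infty$ with $M\ge\sqrt n$, the query complexity in the link model is $(n/M)^{\gamma+o(1)}$, where
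\[
\gamma=\frac{2\pi}{\pi+4\arctan\sqrt[4]{1-p}}\ \in(1,2).
\]
\end{corollary}

\begin{proof}
For $0<a<1$, the map $z\mapsto\sqrt{(z-a)/(1-az)}$ sends the disk slit along $[a,1]$ conformally onto the upper half disk. It sends the slit to the diameter and $0$ to $\mathrm{i}\sqrt a$. In the half disk, the harmonic measure of the semicircle at $w$ is $\frac2\pi\arg\frac{1+w}{1-w}$. Hence
\begin{equation}\label{eq:slit}
\omega([a,1])=1-\frac4\pi\arctan\sqrt a=\frac2\pi\arcsin\frac{1-a}{1+a}.
\end{equation}
Take $a=\sqrt{1-p}$ and apply Theorems~\ref{thm:link} and~\ref{thm:lower}.
\end{proof}

\begin{corollary}\label{cor:channel}
Fix $m\ge2$, and consider the same four rules in the channel model. For $0<p<1/2$, there is $c_0>0$ such that $\prc\ge2/3$ requires $\Omega((n/M)^{1+p/13})$ queries when $\sqrt n\le M\le c_0n$. For $p\ge1/2$ and $M\le n/(2m)$, no number of queries guarantees $\prc>1/2$.
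\end{corollary}

\begin{proof}
Take the link model with $K=[1-p/2,1]$ and ignore the reported outcomes. With $Z=A_\bot+\sum_iz_iA_i$, a call is $\mathcal O$ followed by
\[
\varrho\mapsto Z\varrho Z+\sum_i(1-z_i^2)A_i\varrho A_i .
\]
This map differs from the identity by at most $2\|I-Z\|+\max_i(1-z_i^2)\le2p$ in diamond norm. So an algorithm for the channel model also works in this link model. By \eqref{eq:slit}, $\omega(K)\ge p/(2\pi)$. Thus $\gamma(K)\ge1+p/(4\pi)>1+p/13$, and Theorem~\ref{thm:lower} applies.

For $p\ge1/2$, take the two profiles in which all $x_i=1$ and all $x_i=-1$. They have different winners and margins at least $M$. The equal mixture of their ideal query channels is an allowed noisy channel for both.
\end{proof}

\section{Conclusions and Future Works}

With a noiseless processor and a fixed number of candidates, a polynomial query speedup for voting survives every fixed unknown channel below the threshold $p=1/2$. The quadratic speedup does not. In the link model, the loss is measured by the harmonic measure of the set of possible amplitudes. It is therefore the uncertainty about the links that costs a power of $n/M$, since a single known amplitude has $\omega=0$ however lossy it is.

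Several questions remain. We do not know the exact exponent in the channel model. The proof of Theorem~\ref{thm:channel} lets every probe interact with about $T$ stored registers, so it gives no saving in total gate count. Our lower bounds do not cover $M<\sqrt n$, and our algorithms do not cover noise that drifts or has memory.

\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2026)]{ARS26} M.~Agarwal, S.~Rao, and F.~Song. Noisy quantum query complexity via fractional block sensitivity. arXiv:2610.00506, 2026.
\bibitem[Bennett et~al.(1997)]{BBBV97} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM Journal on Computing}, 26(5), 1997.
\bibitem[Bhattacharyya and Dey(2021)]{BD21} A.~Bhattacharyya and P.~Dey. Predicting winner and estimating margin of victory in elections using sampling. \emph{Artificial Intelligence}, 296:103476, 2021.
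\bibitem[Brassard et~al.(1998)]{BHT98} G.~Brassard, P.~H{\o}yer, and A.~Tapp. Quantum counting. In \emph{ICALP}, 1998.
\bibitem[Childs and Wiebe(2012)]{CW12} A.~M. Childs and N.~Wiebe. Hamiltonian simulation using linear combinations of unitary operations. \emph{Quantum Information and Computation}, 12, 2012.
\bibitem[Giurgica-Tiron et~al.(2020)]{GHLMZ20} T.~Giurgica-Tiron, Y.~Hindy, R.~LaRose, A.~Mari, and W.~J. Zeng. Digital zero noise extrapolation for quantum error mitigation. In \emph{IEEE QCE}, 2020.
\bibitem[Hamoudi et~al.(2024)]{HLS24} Y.~Hamoudi, Q.~Liu, and M.~Sinha. The NISQ complexity of collision finding. In \emph{EUROCRYPT}, 2024.
\bibitem[Kimmel et~al.(2017)]{KLLOY17} S.~Kimmel, C.~Y.-Y. Lin, G.~H. Low, M.~Ozols, and T.~J. Yoder. Hamiltonian simulation with optimal sample complexity. \emph{npj Quantum Information}, 3:13, 2017.
\bibitem[Liu et~al.(2023)]{LHXY23} A.~Liu, Q.~Han, L.~Xia, and N.~Yu. Accelerating voting by quantum computation. In \emph{UAI}, 2023. arXiv:2301.02995.
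\bibitem[Lloyd et~al.(2014)]{LMR14} S.~Lloyd, M.~Mohseni, and P.~Rebentrost. Quantum principal component analysis. \emph{Nature Physics}, 10, 2014.
\bibitem[Lolck et~al.(2024)]{LMP24} D.~R. Lolck, L.~Man\v{c}inska, and M.~Paraashar. Quantum advantage with faulty oracle. arXiv:2411.04931, 2024.
\bibitem[Moitra and Saks(2013)]{MS13} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. In \emph{FOCS}, 2013.
\bibitem[Nayak and Wu(1999)]{NW99} A.~Nayak and F.~Wu. The quantum query complexity of approximating the median and related statistics. In \emph{STOC}, 1999.
\bibitem[Oshio et~al.(2025)]{OWY25} K.~Oshio, K.~Wada, and N.~Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. arXiv:2508.06121, 2025.
\bibitem[Polyanskiy et~al.(2017)]{PSW17} Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu. Sample complexity of population recovery. In \emph{COLT}, 2017.
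\bibitem[Port and Stone(1978)]{PS78} S.~C. Port and C.~J. Stone. \emph{Brownian Motion and Classical Potential Theory}. Academic Press, 1978.
\bibitem[Ransford(1995)]{Ran95} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem[Regev and Schiff(2008)]{RS08} O.~Regev and L.~Schiff. Impossibility of a quantum speed-up with a faulty oracle. In \emph{ICALP}, 2008.
\bibitem[Rosmanis(2023)]{Ros23} A.~Rosmanis. Quantum search with noisy oracle. arXiv:2309.14944, 2023.
\bibitem[Shen and Choi(2026)]{SC26} R.~Shen and S.~Choi. Oracle distillation. arXiv:2609.31596, 2026.
\bibitem[Tang and Wright(2025)]{TW25} E.~Tang and J.~Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787, 2025.
\bibitem[Temme et~al.(2017)]{TBG17} K.~Temme, S.~Bravyi, and J.~M. Gambetta. Error mitigation for short-depth quantum circuits. \emph{Physical Review Letters}, 119:180509, 2017.
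\end{thebibliography}

\appendix
\section{Missing Proofs}

\subsection{Missing Proof for Lemma~\ref{lem:poly}}\label{app:poly}

For $\kappa>0$, let $K'$ be the closed $\kappa$-neighborhood of $K$, and let $R=1+2\kappa$. Let $v(z)$ be the probability that Brownian motion from $z$ visits $K'$ at a positive time before reaching the circle of radius $R$. As $\kappa\downarrow0$, the hitting time of that circle decreases almost surely to the hitting time of the unit circle. By continuity of paths and compactness, $v(0)$ decreases to $\omega(K)$. Fix $\kappa>0$ and $\beta\in(0,1)$ such that $0\notin K'$ and $v(0)<\alpha\beta$.

We use the standard fact that the hitting probability of a compact subset of a disk is the Green potential of a finite measure on that subset, its equilibrium measure \citep{PS78}. That is, for some finite measure $\nu$ on $K'$,
\[
v(z)=\int G(z,w)\,d\nu(w),\qquad G(z,w)=-\ln|B_w(z)|,\qquad B_w(z)=\frac{R(z-w)}{R^2-\bar wz}.
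\]
We have $v=1$ on $K$, since $K$ lies in the interior of $K'$. In particular, the mass $|\nu|$ is positive. Choose measures $\nu_N=\frac{|\nu|}N\sum_{k=1}^N\delta_{w_k}$ on $K'$ that converge weakly to $\nu$.

By Dini's theorem, $\int\min\{G(z,w),L\}\,d\nu(w)\to1$ uniformly on $K$ as $L\to\infty$. For fixed $L$, this kernel is continuous on $K\times K'$, so its integrals against $\nu_N$ converge uniformly on $K$. Also $G(0,\cdot)$ is continuous on $K'$. For large $N$, we therefore have
\[
\int G(z,\cdot)\,d\nu_N>\beta\quad(z\in K),\qquad\int G(0,\cdot)\,d\nu_N<\alpha\beta .
\]
Put $B=\prod_kB_{w_k}$ and $\rho=e^{-\beta N/|\nu|}$. Then $|B|<\rho$ on $K$, $|B(0)|>\rho^\alpha$, and $|B|<1$ on $\D$. The Taylor series of $B$ converges uniformly on $\D$. A long enough partial sum, multiplied by a constant of modulus one, is the required $g$. \qed

\subsection{Missing Proof for Lemma~\ref{lem:batch}}\label{app:batch}

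We reuse a stored collection of samples for all $T$ outputs. Each use disturbs the collection. We cancel this disturbance to first order by running the interaction backwards on an approximate output made from another collection.

\smallskip\noindent\textbf{Banks.}
A \emph{bank} consists of $S$ samples. For a further register $d$, define
\[
\hat H_d=\frac1S\sum_{c=1}^Ss_c\,\mathrm{SWAP}_{d,c},
\]
where $s_c$ is the sign observable of sample $c$. This is a known operator, so $e^{\pm\mathrm{i}\hat H_d}$ can be applied without further samples.

For the analysis, purify each sample to a vector $\ket\varpi$. Then $\bra\varpi s_c\,\mathrm{SWAP}_{d,c}\ket\varpi=H_d$, where $H_d$ is $H$ acting on $d$. Let $p_c$ project sample $c$ onto $\ket\varpi$, let $q_c=I-p_c$, and let $Y=I+\sum_cq_c$. For a unit vector $\Phi$ of the whole system, put $y(\Phi)=\langle\Phi,Y\Phi\rangle\in[1,S+1]$.

Suppose that $g_c$ acts on $d$ and on purified sample $c$, with $\|g_c\|\le1$ and $p_cg_cp_c=0$. We claim that
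\begin{equation}\label{eq:avg}
\Big\|\frac1S\sum_cg_c\Phi\Big\|\le2\sqrt{y(\Phi)/S}.
\end{equation}
Write $g_c=g_cq_c+r_c$, where $r_c=q_cg_cp_c$. The first terms contribute a vector of norm at most $\sum_c\|q_c\Phi\|\le\sqrt{S(y-1)}$. For $c\ne c'$, the projector $q_{c'}$ commutes with $r_c$, so
\[
|\langle r_c\Phi,r_{c'}\Phi\rangle|=|\langle r_cq_{c'}\Phi,r_{c'}q_c\Phi\rangle|\le\|q_c\Phi\|\,\|q_{c'}\Phi\|.
\]
Hence $\|\sum_cr_c\Phi\|^2\le S+S(y-1)=Sy$, which proves \eqref{eq:avg}.

We apply \eqref{eq:avg} twice. First, it gives $\|(\hat H_d-H_d)\Phi\|\le4\sqrt{y/S}$. The operator $e^{\mathrm{i}tH_d}$ preserves $y$, so Duhamel's formula yields
\begin{equation}\label{eq:duhamel}
\|(e^{\mathrm{i}t\hat H_d}-e^{\mathrm{i}tH_d})\Phi\|\le4\sqrt{y(\Phi)/S}\qquad(|t|\le1).
\end{equation}
Second, let $F_d=\mathrm{i}[Y,\hat H_d]$. It is the average of the operators $\mathrm{i}[q_c,s_c\,\mathrm{SWAP}_{d,c}]$, each of norm at most $1$. Hence
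\begin{equation}\label{eq:force}
\|F_d\Phi\|\le2\sqrt{y(\Phi)/S}.
\end{equation}
Along the evolution $e^{\pm\mathrm{i}t\hat H_d}$, we have $dy/dt=\pm\langle F_d\rangle$. So $\sqrt y$ changes at rate at most $1/\sqrt S$, and it at most doubles during two units of time.

\smallskip\noindent\textbf{The procedure.}
Use $k=\lceil\log_2S\rceil+1$ banks, with operators $\hat H^1,\dots,\hat H^k$. Perform the following cycle $T$ times.
\begin{enumerate}
\item Prepare fresh registers $d_1,\dots,d_k$, each in state $\ket\phi$.
\item For every $j$, apply $\exp(\mathrm{i}\hat H^j_{d_j})$.
\item For every $j\ge2$, apply $\exp(-\mathrm{i}\hat H^j_{d_{j-1}})$.
\item Output $d_k$ and discard the other fresh registers.
\end{enumerate}

\noindent\textbf{The disturbance in one cycle.}
Let $\Phi$ be the state after step 1, and let $y_j$ be its value of $y$ for bank $j$. Fix $j\ge2$. The only operations that affect bank $j$ during the cycle are its own two and the forward evolution of $d_{j-1}$. The change in $y_j$ is therefore
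\[
\int_0^1\Big(\langle\Phi_t,F^j_{d_j}\Phi_t\rangle-\langle\Phi'_t,F^j_{d_{j-1}}\Phi'_t\rangle\Big)\,dt,
\]
where
\[
\Phi_t=e^{\mathrm{i}t\hat H^j_{d_j}}\Phi,\qquad
\Phi'_t=e^{-\mathrm{i}(1-t)\hat H^j_{d_{j-1}}}\;e^{\mathrm{i}\hat H^j_{d_j}}\;e^{\mathrm{i}\hat H^{j-1}_{d_{j-1}}}\,\Phi .
\]
Replace every $\hat H$ by $H$ in these two vectors. The two expectations then become equal. In both, bank $j$ has the same marginal as in $\Phi$, and the register on which $F^j$ acts is in the pure state $e^{\mathrm{i}tH}\ket\phi$.

By \eqref{eq:duhamel} and telescoping, the replacement moves $\Phi_t$ by at most $4\sqrt{y_j/S}$. It moves $\Phi'_t$ by at most $4(2\sqrt{y_j}+\sqrt{y_{j-1}})/\sqrt S$. By \eqref{eq:force}, each expectation changes by at most $6\sqrt{y_j/S}$ times the distance moved. So one cycle changes $y_j$ by at most
\[
\frac{24}S\big(3y_j+\sqrt{y_jy_{j-1}}\big)\le\frac{84}S\,(y_j+y_{j-1}).
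\]

\noindent\textbf{All cycles.}
Let $y_j^*$ be the largest value of $y_j$ at the start of a cycle. Initially $y_j=1$, and $84T/S\le1/3$. Hence $y_j^*\le1+(y_j^*+y_{j-1}^*)/3$, that is, $y_j^*\le3/2+y_{j-1}^*/2$. Since $y_1^*\le S+1$, we get $y_k^*\le3+2^{1-k}S\le4$.

By \eqref{eq:duhamel}, each output register fails the projective test for $\ket\psi$ with probability at most $\big(8/\sqrt S+\|e^{\mathrm{i}H}\phi-\psi\|\big)^2$. The $T$ tests commute, so the probability that some test fails is at most $T$ times this quantity. The trace distance from $\ket\psi^{\otimes T}$ is at most the square root of that probability. \qed

\end{document}
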